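\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\def\eps{\varepsilon}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}

\title{Locating a facility and a rapid transit line:\\ variable length and other metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A facility and a straight highway are to be placed in the plane so that the total weighted travel time of $n$ clients is minimum. D\'iaz-B\'a\~nez, Korman, P\'erez-Lantero and Ventura solved this problem in $O(n^3)$ time for the $L_1$ metric and a highway of given length. They asked how to balance the length against a construction cost, and what happens in other metrics. For the $L_1$ metric we find the best position and length in $O(n^2\log^4 n)$ time, allowing an upper bound on the length and any convex nondecreasing construction cost of constant algebraic complexity. For the Euclidean metric, and for every $L_q$ metric with rational $q>1$, we solve the fixed-length problem to $L$ bits of precision in time $n^{3+\eps}L^{O(1)}$. We prove that the exponent $3$ is optimal under the Strong Exponential Time Hypothesis when the weights and the highway speed are part of the input. The lower bound also holds when the length is only bounded from above, so it separates these metrics from $L_1$.
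\end{abstract}

\textit{Keywords:} Geometric optimization; Facility location; Time distance; Conditional lower bounds.

\section{Introduction}

A planner has to open one service facility for $n$ clients in the plane. The planner may also build one straight rapid transit line, or highway, which is boarded and left only at its endpoints. Clients walk at unit speed, ride at speed $v\ge1$, and take the faster route. The aim is to minimize the weighted sum of their travel times.

Espejo and Rodr\'iguez-Ch\'ia~\cite{er} proposed this model for the $L_1$ metric and a highway of prescribed length. D\'iaz-B\'a\~nez, Korman, P\'erez-Lantero and Ventura~\cite{dkpv} corrected its analysis and gave an $O(n^3)$-time algorithm, the best published bound that we know of. They left open how to choose the length when building the highway has a price, and how the problem behaves in other metrics. We address both questions.

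Variable length has been treated in neighboring models. If clients may board anywhere along the highway and construction is free, then an infinite line is optimal and can be found in $O(n^3)$ time~\cite{freeway}. The maximum travel time can be minimized in $O(n\log n)$ time~\cite{center}. Chen and Nie~\cite{cn} determine the best highway for uniformly distributed trips in a square. All these results are for the $L_1$ metric.

Let $S$ be the set of clients, and let $w_p>0$ be the weight of $p=(x_p,y_p)\in S$. Walking is measured in a norm $\|\cdot\|$, and the length of the highway is Euclidean. As in~\cite{dkpv,er}, the facility $f$ may be taken to be an endpoint of the highway. Indeed, it is only useful to ride towards the endpoint nearer to $f$, and translating that endpoint onto $f$ lengthens no trip. If $t$ is the other endpoint, the transportation cost of the \emph{placement} $(f,t)$ is
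\[
\Phi(f,t)=\sum_{p\in S}w_p\min\Bigl\{\|p-f\|,\ \|p-t\|+\frac{\|t-f\|_2}{v}\Bigr\}.
\]
We study the problem of~\cite{dkpv} and its variable-length version.

\begin{quote}
{\bf FHL-problem}: Given $S$, the weights, $v\ge1$ and $\ell>0$, minimize $\Phi(f,t)$ subject to $\|t-f\|_2=\ell$.

{\bf VL-FHL-problem}: Given $S$, the weights, $v\ge1$, a bound $\ell\in(0,\infty]$ and a convex nondecreasing construction cost $K:[0,\infty)\to\mathbb R$, minimize $\Phi(f,t)+K(\|t-f\|_2)$ subject to $\|t-f\|_2\le\ell$.
\end{quote}

We obtain three results.
\begin{itemize}
\item In the $L_1$ metric the VL-FHL-problem can be solved exactly in $O(n^2\log^4n)$ time (Theorem~\ref{thm:vl}). Here $K$ is semialgebraic of constant complexity, and we use the real RAM in which algebraic problems of constant size take constant time.
\item For every fixed rational $q>1$ and $\eps>0$, the FHL-problem in the $L_q$ metric with $L$-bit input can be solved within additive error $2^{-L}$ in time $n^{3+\eps}L^{O(1)}$ (Theorem~\ref{thm:upper}).
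\item In the same metrics, time $n^{3-\eps}L^{O(1)}$ is impossible under the Strong Exponential Time Hypothesis (SETH), both for the FHL-problem and for the VL-FHL-problem with $K=0$ and finite $\ell$ (Theorem~\ref{thm:lower}). The hard instances are weighted, and their speed exceeds $1$ by an inverse polynomial in $n$.
\end{itemize}
SETH~\cite{ip} states that there is no $\eps>0$ for which $k$-SAT with $N$ variables can be solved in $O(2^{(1-\eps)N})$ time for every $k$. Our lower bound does not depend on the recently refuted 3SUM hypothesis~\cite{avw}.

\paragraph{Paper Organization} Section~\ref{sec:prop} proves a monotonicity property of the $L_1$ metric, which leaves only $O(n^2)$ ways of dividing the clients into walkers and riders. Section~\ref{sec:alg} turns it into an algorithm. Sections~\ref{sec:upper} and~\ref{sec:lower} contain the upper and lower bounds for the $L_q$ metrics, and Section~\ref{sec:end} lists what remains open.

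\section{Properties of an optimal solution}\label{sec:prop}

This section and the next concern the VL-FHL-problem in the $L_1$ metric. Write $s^+=\max\{s,0\}$ and $s^-=\min\{s,0\}$, and let
\[
X(x)=\sum_p w_p|x-x_p|,\qquad Y(y)=\sum_pw_p|y-y_p|.
\]
We treat the riding time $c$ as a variable. A \emph{design} is a triple $(f,t,c)$ with $\|t-f\|_2\le vc\le\ell$, and its cost is
\[
\Psi=\sum_pw_p\min\{\|p-f\|_1,\|p-t\|_1+c\}+K(vc).
\]
Since $\Psi$ is nondecreasing in $c$, minimizing $\Psi$ solves our problem.

Choose $M>0$ with $S\subset[-M,M]^2$. Projecting $f$ and $t$ onto this square increases no relevant distance. So there is an optimal design with $f,t\in[-M,M]^2$ and $c\le\|t-f\|_1$. By trying the eight symmetries of the square, we may assume that $t-f=(a,b)$ with $a\ge b\ge0$.

Put $\sigma=(x_f+y_f+x_t+y_t+c)/2$. Whenever $f\le t$ in both coordinates,
\begin{equation}\label{eq:saving}
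\Psi=X(x_f)+Y(y_f)+K(vc)-2\sum_pw_p(\hat x_p+\hat y_p-\sigma)^+,
\end{equation}
where $(\hat x_p,\hat y_p)$ is the projection of $p$ onto $[x_f,x_t]\times[y_f,y_t]$.

The boundary between walkers and riders has one of two shapes~\cite{er,dkpv}. It consists of a segment of the line $x+y=\sigma$, a ray on a line $x=\alpha$, and a ray on a line $x=\beta$ or $y=\beta$. We use these numbers as coordinates. A design is of \emph{type I} or \emph{type II} if, for some $z,z'\ge0$,
\begin{align*}
\text{(I)}\quad&f=(\alpha-z,\ \sigma-\beta),&&t=(\beta+z',\ \sigma-\alpha),&&c=z-z',&&\alpha\le\beta;\\
\text{(II)}\quad&f=(\alpha-z,\ \beta-z'),&&t=(\sigma-\beta,\ \sigma-\alpha),&&c=z+z',&&\alpha+\beta\le\sigma.
\end{align*}
In both types $f\le t$, and $\sigma$ has the meaning given above. Our optimal design is of type I if $c\le a-b$, and of type II otherwise: take $z=(a-b+c)/2$ and $z'=|a-b-c|/2$. It satisfies $|\alpha|,|\beta|,|\sigma|\le U:=5M$.

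For a client $p$, let $A_p=\alpha-x_p$ and $C_p=\sigma-x_p-y_p$. Let $B_p=\beta-x_p$ in type I, and $B_p=\beta-y_p$ in type II. Define, on all of $\mathbb R^3$,
\begin{align*}
E_{\rm I}(\alpha,\beta,\sigma)&=\sum_pw_p\bigl(|C_p^--A_p|+|C_p^+-B_p|-|A_p|-|B_p|\bigr),\\
E_{\rm II}(\alpha,\beta,\sigma)&=\sum_pw_p\bigl(|C_p^--A_p|+|C_p^--B_p|-|A_p|-|B_p|\bigr).
\end{align*}

\begin{lemma}\label{lem:cost}
The costs of designs of types I and II are, respectively,
\begin{align*}
\Psi&=E_{\rm I}+X(\alpha-z)+X(\beta+z')-z'\textstyle\sum_pw_p+K(v(z-z')),\\
\Psi&=E_{\rm II}+X(\alpha-z)+Y(\beta-z')+K(v(z+z')).
\end{align*}
\end{lemma}

\begin{proof}
Fix a client $p$ and drop the index from $A,B,C$.

In type I, the number $\sigma-\hat y_p=\med(\alpha,\sigma-y_p,\beta)$ lies in $[x_f,x_t]$, where $\med$ denotes the median. Hence
\[
-(\hat x_p+\hat y_p-\sigma)^+=\med(A,C,B)^-+(x_p-x_t)^+ .
\]
We also have $|y_p-y_f|=|C-B|$ and $A\le B$. We claim that
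\[
|C-B|+2\med(A,C,B)^-=|C^--A|+|C^+-B|-|A|-|B|+B .
\]
Both sides equal $|C-B|+2B^-$ if $C\ge0$. They equal $B-C$ if $C\le0\le A$, and $|C-A|+A+B$ if $A,C\le0$. Since $B+2(x_p-x_t)^+=|x_p-x_t|-z'$, the first formula follows from~\eqref{eq:saving}.

In type II we may replace $\hat x_p,\hat y_p$ in~\eqref{eq:saving} by $\min\{x_p,x_t\},\min\{y_p,y_t\}$. These differ only if $x_p<x_f$ or $y_p<y_f$. In that case the positive part is zero before and after the replacement, because $x_f+y_t-\sigma=-z$ and $x_t+y_f-\sigma=-z'$. It remains to check that, when $A+B\le C$,
\[
2\max\{A,B,C,A+B-C\}^-=|C^--A|+|C^--B|-|A|-|B|.
\]
Both sides vanish if $C\ge0$. They also vanish if $C<0<A$, since then $B<C$, and symmetrically if $C<0<B$. If $A,B,C\le0$, both equal $2(\max\{A,C\}+\max\{B,C\}-C)$.
\end{proof}

In type I, changing $\sigma$ alone translates the design vertically and affects only $E_{\rm I}$. In type II it also affects the length. With $r=\sigma-\alpha-\beta\ge0$ we have $t-f=(z+r,z'+r)$, so the condition $\|t-f\|_2\le vc$ becomes
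\[
r\le R(z,z'):=\tfrac12\Bigl(\sqrt{2v^2(z+z')^2-(z-z')^2}-(z+z')\Bigr).
\]

\begin{lemma}\label{lem:R}
On the quadrant $z,z'\ge0$ the following hold.
\begin{itemize}
\item[$(a)$] $R$ is concave, and nondecreasing in each variable.
\item[$(b)$] $R(z+e,z'-e)\ge R(z,z')-e$ for $0\le e\le z'$.
\item[$(c)$] Let $D,D'\in[0,\infty)\times(-\infty,0]$. If $Z$ and $Z+D+D'$ lie in the quadrant, then $R(Z+D)+R(Z+D')\ge R(Z)+R(Z+D+D')$.
\end{itemize}
\end{lemma}

\begin{proof}
The square root is the geometric mean of two nonnegative linear functions, so $R$ is concave. It is nonnegative because $v\ge1$. A nonnegative concave function on a half-line is nondecreasing, which gives $(a)$.

For fixed $z+z'$, the derivative of $R$ with respect to $z-z'$ has absolute value at most $1/2$. This gives $(b)$.

Since $R$ is concave and homogeneous of degree one, its Hessian at $(z,z')\neq0$ is $-h\,uu^T$ with $h\ge0$ and $u=(z',-z)$. Both $u\cdot D$ and $u\cdot D'$ are nonnegative, so the mixed derivative along $D$ and $D'$ is nonpositive. Integrating over the parallelogram gives $(c)$. If the parallelogram touches the origin, use continuity.
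\end{proof}

Let $G_{\rm I}=E_{\rm I}$. Let $G_{\rm II}(\alpha,\beta,\sigma)$ be the minimum cost of a type II design with these three coordinates, or $+\infty$ if there is none. This minimum is attained and is lower semicontinuous, because the constraints are closed and $X,Y$ are coercive. Below, $G$ stands for either function. The next inequality is the main step.

\begin{lemma}\label{lem:exchange}
For all $\eta,\delta>0$,
\[
G(\alpha,\beta,\sigma)+G(\alpha+\eta,\beta,\sigma+\delta)\le G(\alpha,\beta,\sigma+\delta)+G(\alpha+\eta,\beta,\sigma).
\]
The same holds when $\eta$ is added to $\beta$ instead of $\alpha$.
\end{lemma}

\begin{proof}
The inequality holds for $|\varphi(\sigma)-\alpha|$ whenever $\varphi$ is nondecreasing, by convexity of the absolute value. It is an equality for terms that do not involve both $\alpha$ and $\sigma$. So it holds for $E_{\rm I}$ and $E_{\rm II}$, and likewise for $\beta$. It remains to treat $G_{\rm II}-E_{\rm II}$. By the symmetry of type II we only consider $\alpha$.

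Assume that the right side is finite. Let $Z_1$ and $Z_2$ be optimal choices of $(z,z')$ for its first and second terms. Put $r=\sigma-\alpha-\beta$ and $r'=r+\delta-\eta$. Then
\[
R(Z_1)\ge r+\delta,\qquad R(Z_2)\ge r-\eta\ge0 .
\]
Write $Z_2-Z_1=(m,m')$. Call $D=(d,d')$ \emph{admissible} if
\begin{itemize}
\item $d$ lies between $0$ and $m$, and also between $0$ and $m-\eta$;
\item $d'$ lies between $0$ and $m'$;
\item $d+d'$ lies between $0$ and $m+m'$.
\end{itemize}
We use $Z_1+D$ and $Z_2-D$ for the two terms on the left. If $D$ is admissible, both vectors lie in the quadrant. For each of $X$, $Y$ and $K$, the two new arguments lie between the two old ones and have the same sum. Hence the bound $vc\le\ell$ is preserved and, by convexity, the total cost does not increase. It therefore suffices to find an admissible $D$ with
\begin{equation}\label{eq:need}
R(Z_1+D)\ge r,\qquad R(Z_2-D)\ge r'.
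\end{equation}

If $R(Z_2)\ge r'$, take $D=0$. If $m\le0$, take $D=\frac{\delta}{\delta+\eta}(m,m')$. This vector is admissible, and~\eqref{eq:need} follows from the concavity of $R$.

In the remaining case $m>0$ and $R(Z_2)<r'<R(Z_1)$, so $m'<0$ by Lemma~\ref{lem:R}$(a)$. Let
\[
e=\min\{m,\eta\},\qquad e'=\min\{e,-m'\},\qquad D_0=(m-e,\ m'+e').
\]
The coordinate sum of $D_0$ is $m+m'$ if $e'=e$. Otherwise it is $m-e\in[0,m+m']$. Thus $\lambda D_0$ is admissible for all $\lambda\in[0,1]$. By Lemma~\ref{lem:R}$(a)$ and $(b)$,
\[
R(Z_2-D_0)=R(Z_1+(e,-e'))\ge R(Z_1)-e'\ge r'.
\]
By continuity, some $D=\lambda D_0$ satisfies $R(Z_2-D)=r'$. Lemma~\ref{lem:R}$(c)$ with $D'=Z_2-Z_1-D$ now gives $R(Z_1+D)\ge R(Z_1)+R(Z_2)-r'\ge r$.
\end{proof}

For $(\alpha,\beta)\in[-U,U]^2$, let $\sigma^*(\alpha,\beta)$ be the least minimizer of $G(\alpha,\beta,\cdot)$ on $[-2U,2U]$. The minimum is finite, since in type II we may take $\sigma=\alpha+\beta$ and $z=z'=0$.

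Let $(\alpha_i)$ list the numbers $x_p$ and $\pm U$ in increasing order, without repetitions. Let $(\beta_j)$ be the same list in type I, and the list of the numbers $y_p$ and $\pm U$ in type II. Let $(\sigma_k)$ list the numbers $x_p+y_p$ and $\pm2U$. Let $k(i,j)$ be the least $k$ with $\sigma^*(\alpha_i,\beta_j)\in[\sigma_k,\sigma_{k+1}]$. We call
\[
[\alpha_i,\alpha_{i+1}]\times[\beta_j,\beta_{j+1}]\times[\sigma_k,\sigma_{k+1}]
\]
a \emph{box}, and a \emph{candidate box} if $k(i,j)\le k\le k(i+1,j+1)$. The next proof uses the monotone minimizer argument of Topkis~\cite{topkis} and the telescoping sum of Knuth~\cite{knuth}.

\begin{lemma}\label{lem:boxes}
The index $k(i,j)$ is nondecreasing in $i$ and in $j$. Each type has $O(n^2)$ candidate boxes, and some optimal design has $(\alpha,\beta,\sigma)$ in a candidate box of its type.
\end{lemma}

\begin{proof}
Suppose that $s_1=\sigma^*(\alpha,\beta)$ exceeds $s_2=\sigma^*(\alpha+\eta,\beta)$ for some $\eta>0$. Lemma~\ref{lem:exchange} and the optimality of $s_2$ give $G(\alpha,\beta,s_2)\le G(\alpha,\beta,s_1)$, contrary to the choice of $s_1$. So $\sigma^*$ is nondecreasing in $\alpha$, and likewise in $\beta$. The same follows for $k(i,j)$.

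The number of candidate boxes is $\sum_{i,j}(k(i+1,j+1)-k(i,j)+1)$. This sum telescopes to $O(n)$ along each of the $O(n)$ diagonals $i-j=\text{const}$.

Finally, take our optimal design and replace $\sigma$ by $\sigma^*(\alpha,\beta)$. Keep $z,z'$ in type I, and choose them optimally in type II. The cost does not increase. By monotonicity, the new triple lies in a candidate box.
\end{proof}

\section{The algorithm}\label{sec:alg}

\begin{lemma}\label{lem:box}
After $O(n^2)$ preprocessing time, a cheapest design of a given type in a given box can be found, if there is one, in $O(\log^4n)$ time. The minimum of $G(\alpha_i,\beta_j,\cdot)$ on $[\sigma_k,\sigma_{k+1}]$ can be found in $O(\log^3n)$ time.
\end{lemma}

\begin{proof}
Sort the clients by $x_p$, by $y_p$ and by $x_p+y_p$. For each pair of these orders, tabulate the two-dimensional prefix sums of $w_p$, $w_px_p$ and $w_py_p$.

Inside a box, none of $A_p,B_p,C_p$ changes sign. Hence $|A_p|$, $|B_p|$ and $C_p^\pm$ are affine there, and Lemma~\ref{lem:cost} shows that $\Psi$ is convex in $(\alpha,\beta,\sigma,z,z')$. The feasible set is closed, convex and of constant complexity, and $\Psi$ has bounded sublevel sets on it.

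Say that one of $x_f,y_f,x_t,y_t$ is \emph{confined} if it is restricted to one of the intervals into which the corresponding client coordinates cut the line. Note that $C_p-A_p=y_t-y_p$, and that $C_p-B_p$ is $y_f-y_p$ or $x_t-x_p$. So when all four coordinates are confined, $\Psi-K(vc)$ is affine. Each absolute value in Lemma~\ref{lem:cost} is resolved by at most two threshold conditions on $p$. The tables therefore give the coefficients in constant time, and the problem has constant size.

To confine one more coordinate, observe that the minimum cost is a convex function of its value. A binary search over the client coordinates in its feasible range finds the best of them, and the optimum lies in one of the two adjacent intervals. If that range contains no client coordinate, then the coordinate is already confined. This step produces $O(\log n)$ problems with one more confined coordinate. Four levels take $O(\log^4n)$ time.

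When $\alpha$ and $\beta$ are fixed, two of the four coordinates are functions of $\sigma$ alone. Fixing one of them fixes the other, so their two searches run one after the other instead of being nested. The time drops to $O(\log^3n)$. For $G_{\rm I}$, only these two searches are needed.
\end{proof}

\begin{theorem}\label{thm:vl}
If $K$ is semialgebraic of constant complexity, then the VL-FHL-problem in the $L_1$ metric can be solved exactly in $O(n^2\log^4n)$ time on the real RAM.
\end{theorem}

\begin{proof}
Consider each of the eight symmetries and both types. For each $i$ we compute $k(i,\cdot)$ by the usual halving search for monotone minima~\cite{smawk}. We find $k(i,j)$ for the middle index $j$ by trying all $k$ in the current range. By Lemma~\ref{lem:boxes}, we may then recurse on the smaller $j$ with $k\le k(i,j)$, and on the larger $j$ with $k\ge k(i,j)$.

For each $i$ this takes $O(n\log n)$ interval minimizations, each of cost $O(\log^3n)$. We then optimize over the $O(n^2)$ candidate boxes, in $O(\log^4n)$ time each, and return the cheapest design.
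\end{proof}

The algorithm only compares values of constant-size algebraic problems whose coefficients come directly from the input and the tables. For $K=0$ and the $L$-bit instances defined next, it therefore uses $n^2L^{O(1)}$ bit operations.

\section{An algorithm for the $L_q$ metrics}\label{sec:upper}

From now on $q>1$ is a fixed rational number and $\|\cdot\|=\|\cdot\|_q$. In an \emph{$L$-bit instance}, where $L\ge\log_2n$, the coordinates, the weights and $\ell$ are integers of at most $L$ bits, and $v$ is a ratio of two such integers. We use two standard tools.
\begin{itemize}
\item \emph{Cuttings}~\cite{am,cegs}. Given $m$ polynomials of bounded degree on $\mathbb R^3$ and a constant $r$, one can partition $\mathbb R^3$ into $O(r^{3+\eps/2})$ semialgebraic cells such that all but $m/r$ of the polynomials have constant sign on each cell. Each cell has constant complexity and is determined by $O(1)$ of the polynomials. The construction takes $O(m)$ algebraic operations.
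\item \emph{Sample points}~\cite{bpr}. In a fixed number of variables, one can test a semialgebraic set for emptiness, and find a point in it, in time polynomial in the number, degrees and bit lengths of its defining polynomials.
\end{itemize}

\begin{theorem}\label{thm:upper}
Fix a rational $q>1$ and $\eps>0$. For an $L$-bit instance of the FHL-problem in the $L_q$ metric, a placement whose cost is within $2^{-L}$ of the optimum can be computed in time $n^{3+\eps}L^{O(1)}$.
\end{theorem}

\begin{proof}
Every travel time is at least $\|p-f\|-2\ell$, so we may restrict $f$ to a square of side $2^{O(L)}$. Write $t=f\pm\ell\,(1-s^2,2s)/(1+s^2)$ with $|s|\le1$. For each sign, the placements form a box in $\mathbb R^3$. Let $L'=O(L)$ be sufficiently large.

The \emph{state} of a client $p$ records whether it rides. It also records how each coordinate of $p-f$ and $p-t$ compares with the numbers $\pm2^i$, for $|i|\le L'$. Since $q$ is fixed and rational, quantifier elimination shows that the state is determined by the signs of $O(L)$ polynomials of bounded degree in $(x_f,y_f,s)$.

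In a given state, the travel time of $p$ is within $O(2^{-L'})$ of a polynomial in $(f,t)$ of degree and bit length $L^{O(1)}$. To see this, replace by zero every coordinate difference $x$ with $|x|\le2^{-L'}$. Every other difference has known sign and is known up to a factor $2$, and the sum of the powers $|x|^q$ is known up to a factor $2^q$. On such intervals, the Taylor series of the $q$th power and of the $q$th root about the upper endpoint converge geometrically. We truncate both series and round their coefficients.

Now apply cuttings recursively to all $m=O(nL)$ polynomials, in depth-first order. Each cell receives the polynomials whose sign is still undetermined. When the last sign of a client becomes known, we add its weighted approximation to a running sum, and we undo this on backtracking. For a large constant $r$, the recurrence
\[
T(m)\le O(r^{3+\eps/2})\,T(m/r)+mL^{O(1)}
\]
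gives $T(m)\le m^{3+\eps}L^{O(1)}$.

At a leaf all states are known. The running sum is within $2^{-L-2}$ of $\Phi$ on the intersection of the initial box with the $O(\log m)$ cells along the path. A binary search on the objective value, using sample points, minimizes the sum over this set to within $2^{-L-1}$ in $L^{O(1)}$ time. These sets cover all placements, so we return the best point found.
\end{proof}

\section{A lower bound for the $L_q$ metrics}\label{sec:lower}

A client who is nearly indifferent between its two routes contributes a concave hinge to the cost. The squared distance to a finite set of numbers is a square plus such hinges. We first encode satisfiability by a sum of squared distances in three variables, and then realize this sum by clients. Notation in this section is local to it.

Write $q=q_1/q_2$ with positive integers $q_1,q_2$, and put $\mu=q_2^2$ and $\nu=\mu+q_1(q_1-q_2)$. Then $\mu<\nu$ and $\nu-\mu=q(q-1)\mu$. For $Z=(Z_1,Z_2,Z_3)$ let
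\[
\lambda_s^\pm(Z)=Z_1\pm(s^\mu Z_2+s^\nu Z_3).
\]

\subsection{Encoding a formula in three numbers}

Requiring several linear forms to take values in given sets is a familiar starting point for geometric reductions~\cite{go,fischer}. Packing variables into digits without carries is also standard; see, e.g.,~\cite{alw}. We need a version that uses only the forms $\lambda_s^\pm$.

Given $I\subset\mathbb Z$, say that a positive integer $j$ \emph{isolates} $i$ if $i+ej\notin I$ for all integers $e$ with $0<|e|\le\nu$.

\begin{lemma}\label{lem:isolate}
Fix $k$ and $0<\alpha<1/4$. For all large $m$ there is a set $I\subseteq\{0,\dots,m-1\}$ with $|I|\ge(1-2\alpha)m$ such that any $k$ elements of $I$ are isolated by a common $j\le\alpha m$.
\end{lemma}

\begin{proof}
Delete each position independently with probability $\alpha$. Fix a set $I'$ of at most $k$ positions, and let $N_j=\{i+ej:i\in I',\ 0<|e|\le\nu\}$. Each $N_j$ has at most $2k\nu$ elements, and each integer lies in at most $2k\nu$ of these sets. So $\Omega(m)$ of the sets with $j\le\alpha m$ are pairwise disjoint. They miss $I$ independently, each with probability at least $\alpha^{2k\nu}$. The probability that none of them misses $I$ is $e^{-\Omega(m)}$. A union bound over the $O(m^k)$ sets $I'$, together with the law of large numbers for $|I|$, completes the proof.
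\end{proof}

\begin{lemma}\label{lem:sat}
Fix $k$ and $\eps'>0$. For a $k$-CNF formula with $N$ variables there is an integer $n_0=O(2^{(1+\eps')N/3})$ with the following property. In time $n_0N^{O(1)}$ one can either decide the formula or compute
\begin{itemize}
\item a set $\Sigma\supseteq\{1,2\}$ of $O(1)$ positive integers, each at most $n_0$, and
\item nonempty sets $J\subseteq\{0,\dots,n_0\}$ and $T_s\subseteq\{-n_0,\dots,n_0\}$ for $s\in\Sigma$,
\end{itemize}
such that the function
\[
g(Z)=\sum_{s\in\Sigma}\bigl(\dist(\lambda^+_s(Z),T_s)^2+\dist(\lambda^-_s(Z),T_s)^2\bigr)
\]
has a zero in $J\times\mathbb R^2$ if the formula is satisfiable, and is at least $n_0^{-2}$ there otherwise.
\end{lemma}

\begin{proof}
We may assume that $N$ is large. Take constants $\alpha,m,I$ as in Lemma~\ref{lem:isolate}. Divide the variables evenly into $3|I|$ blocks, three for each $i\in I$. An assignment to a block is encoded by an integer in $[0,M)$, where $M=2^{\lceil N/(3|I|)\rceil}$, with surplus bits ignored. We write integers in base $B=8\cdot4^{\nu+1}M+1$ with digits in $(-B/2,B/2)$. This representation is unique. Put
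\[
m'=m+\nu\lfloor\alpha m\rfloor,\qquad n_0=B^{m'},\qquad \Sigma=\{1,2\}\cup\{B^j:1\le j\le\alpha m\}.
\]
For small $\alpha$, the number $n_0$ is as claimed.

Let $J$ consist of the integers whose digits lie in $[0,M)$ and vanish outside $I$. Let $T_1=T_2$ consist of those whose digits have absolute value at most $2^{\nu+1}M$ and vanish outside $I$. For $s=B^j$, let $T_s$ consist of the integers with $m'$ digits, all of absolute value less than $3M$, that pass the following test. For every $i\in I$ isolated by $j$, the digits at positions $i$, $i+\mu j$ and $i+\nu j$ must have absolute value less than $M$. We read these absolute values as assignments to the three blocks of $i$. Every clause whose variables are all assigned in this way must be satisfied. All these sets can be listed in time $n_0N^{O(1)}$.

Suppose that the formula is satisfiable. Let the $i$th digit of $Z_h$ encode the $h$th block of $i$ in a satisfying assignment. No carries occur in $\lambda_s^\pm(Z)$. If $j$ isolates $i$, the three tested digits are, up to sign, the $i$th digits of $Z_1,Z_2,Z_3$. Hence $g(Z)=0$. In particular, if some $T_s$ is empty we may reject the formula.

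Conversely, suppose that $Z_1\in J$ and $g(Z)<n_0^{-2}$. Choose $a_s\in T_s$ within $1/n_0$ of $\lambda_s^+(Z)$. Let $Z^*$ be the solution of
\[
Z_1^*=Z_1,\qquad\lambda_1^+(Z^*)=a_1,\qquad\lambda_2^+(Z^*)=a_2 .
\]
Then $Z^*-Z=O(1/n_0)$. With $d=2^\nu-2^\mu$ we have
\[
dZ_2^*=2^\nu(a_1-Z_1)-(a_2-Z_1),\qquad dZ_3^*=(a_2-Z_1)-2^\mu(a_1-Z_1).
\]
So each $dZ^*_h$ is an integer whose digits vanish outside $I$ and have absolute value at most $4^{\nu+1}M$.

For $s=B^j$, the integers $\lambda_s^+(dZ^*)$ and $da_s$ differ by $O(s^\nu/n_0)=O(B^{-m})$, so they are equal. No carries occur in either of them. If $j$ isolates $i$, the three digits of $a_s$ tested for $i$ are therefore the $i$th digits of $dZ_1^*,dZ_2^*,dZ_3^*$, divided by $d$. These values do not depend on $j$, so they define a single assignment. The blocks of any clause belong to at most $k$ positions, which some $j$ isolates. Hence every clause is satisfied.
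\end{proof}

For $T=\{a_0<a_1<\cdots\}$ we have
\[
\dist(x,T)^2=(x-a_0)^2-\sum_{i\ge1}2(a_i-a_{i-1})\Bigl(x-\frac{a_i+a_{i-1}}2\Bigr)^+ .
\]
In $g$, the mixed terms between $Z_1$ and $(Z_2,Z_3)$ cancel between the two signs. Therefore
\begin{equation}\label{eq:g}
g(Z)=V(Z_1)+Q(Z_2,Z_3)-\sum c\,(\lambda(Z)-\theta)^+ .
\end{equation}
Here $V$ is a convex quadratic and $Q=2\sum_s(s^\mu Z_2+s^\nu Z_3)^2$. The last sum has $O(n_0)$ \emph{hinges}, in each of which $\lambda$ is some $\lambda_s^\pm$, $0<c\le4n_0$ and $|\theta|\le n_0$.

On $\{0,\dots,n_0\}$ we can write $V(j)=\text{const}+\sum_{i=0}^{n_0}c_i|j-i|$ with $0\le c_i\le\poly(n_0)$. For $0<i<n_0$ take half the second difference of $V$. The remaining linear term is absorbed by $c_0$ or $c_{n_0}$, according to its sign.

\subsection{The clients}

The variables $Z_2$ and $Z_3$ will be the scaled ordinates of $t$ and $f$. The form $Q$ contains their product, but a client with a fixed route sees only one endpoint. We create the product through an extra variable $u$, a tiny horizontal displacement shared by both endpoints.

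The form $Q$ is positive definite and has positive integer coefficients. So $Q=e_2^2Z_2^2+2\omega e_2e_3Z_2Z_3+e_3^2Z_3^2$, where $e_2$, $e_3$, $\omega$, $1-\omega$ and their reciprocals are positive and at most $\poly(n_0)$. Let
\[
H_t=2\omega(u-e_2Z_2)^2+(1-\omega)e_2^2Z_2^2,\qquad
H_f=2\omega(u+e_3Z_3)^2+(1-\omega)e_3^2Z_3^2 .
\]
Write $\mathbf x=(u,Z_2,Z_3)$, with Euclidean length $|\mathbf x|$, and let $H=H_f+H_t$. Then
\begin{equation}\label{eq:H}
\min_uH(\mathbf x)=Q(Z_2,Z_3),\qquad H(\mathbf x)\ge|\mathbf x|^2/\poly(n_0).
\end{equation}
Each of $H_f$ and $H_t$ can be imitated by four clients.

\begin{lemma}\label{lem:cluster}
Let $H_0$ be a quadratic form on $\mathbb R^2$ with eigenvalues in $[1/P,P]$, where $P\ge2$. There are points $e,e'$ of norm at most $\poly(P)$ such that $U(x)=\frac14\sum_{p\in\{\pm e,\pm e'\}}\|p-x\|$ satisfies
\[
|U(x)-U(0)-H_0(x)|\le\poly(P)\,|x|^3\qquad\text{for }|x|\le1/\poly(P).
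\]
\end{lemma}

\begin{proof}
Write $H_0(x)=|x_1b_1+x_2b_2|^2$ with $b_1,b_2\in\mathbb R^2$. After a common rotation, both $b_i$ make an angle of at least $\pi/8$ with both axes. Then $H_0=\varphi_1^2+\varphi_2^2$, where all coefficients of the linear forms $\varphi_i$ have absolute value between $P^{-1/2}/3$ and $P^{1/2}$.

At a point $e=(a,b)$ with $ab\ne0$, the Hessian form of the norm is
\[
(q-1)|ab|^{q-2}\|e\|^{1-2q}(bx_1-ax_2)^2 .
\]
It is homogeneous of degree $-1$ in $e$. Choose $e$ on the line $\varphi_1=0$ so that this form equals $4\varphi_1^2$, and choose $e'$ likewise for $\varphi_2$. The coordinates of $e$ and $e'$, and their reciprocals, are bounded by $\poly(P)$. So are the third derivatives of the norm near these points. The linear terms cancel by symmetry, and Taylor's theorem gives the claim.
\end{proof}

We choose parameters
\[
1/n_0\gg\eta\gg\tau\gg\gamma\gg\rho\gg1/W\gg\Delta,
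\]
each a sufficiently high constant power of the preceding one. We write $o(1)$ for a quantity bounded by a fixed positive power of one of $\eta,\dots,\Delta$ times a polynomial in the reciprocals of the earlier terms of the list. Only a constant number of such bounds occur. Choosing the parameters from left to right therefore makes all of them smaller than $n_0^{-3}$. Put
\[
\ell=1,\qquad\kappa=1-\gamma,\qquad v=1/\kappa,\qquad
\Gamma=\frac q{q-1}\Bigl(\frac{\eta}{q\gamma}\Bigr)^{1/q},\qquad\delta=\frac\Delta\Gamma .
\]

A \emph{straightened placement} has $f=(\xi,y)$, $t=(1+\xi,y')$ and riding time $\kappa$, where $|\xi|,|y|,|y'|\le\sqrt\rho$. Let $\xi_j=-j\Delta$. The \emph{local coordinates} at $j\in J$ are given by
\[
\xi=\xi_j+\delta u,\qquad y'=\delta Z_2,\qquad y=-\delta\eta^{1-q}Z_3,\qquad Z_1=j .
\]
In a straightened placement, a client $p$ saves time $D_p^+$ over walking, where $D_p=\|p-f\|-\|p-t\|-\kappa$.

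\begin{lemma}\label{lem:hinge}
For each hinge in~\eqref{eq:g} there are a point $p=(1,0)+o(1)$ and a number $\chi\ge\gamma$ such that, for every straightened placement and every $j\in J$,
\begin{align*}
D_p&=\chi\Delta\bigl(\lambda(Z)-\theta+o(1)(1+|\mathbf x|)\bigr),\\
\|p-f\|+\|p+f\|&=2\|p\|+\chi\Delta\cdot o(1)(1+|\mathbf x|).
\end{align*}
\end{lemma}

\begin{proof}
By reflection in the $x$-axis, it suffices to treat $\lambda=\lambda_s^+$. Below, $\sim$ means equality up to a factor $1+o(1)$. If $a,b>0$ and $b/a=o(1)$, then
\[
\|(a,b)\|-a\sim\frac aq\Bigl(\frac ba\Bigr)^q,\qquad
1-\partial_a\|(a,b)\|\sim\frac{q-1}q\Bigl(\frac ba\Bigr)^q,\qquad
\partial_b\|(a,b)\|\sim\Bigl(\frac ba\Bigr)^{q-1}.
\]
Take $a=\eta s^{q\mu}=o(1)$. By the first estimate and the intermediate value theorem, there is $b>0$ with $(b/a)^q\sim q\gamma/a$ and $\|(1+a,b)\|-\|(a,b)\|=\kappa$. Let $p_0=(1+a,b)$. At $\xi=y=y'=0$ we have $D_{p_0}=0$ and
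\begin{align*}
\chi:=-\partial_\xi D_{p_0}&\sim\tfrac{q-1}q(b/a)^q\sim(q-1)\gamma/a,\\
\partial_{y'}D_{p_0}&\sim(b/a)^{q-1}\sim\chi\Gamma s^\mu,\\
-\partial_yD_{p_0}&\sim b^{q-1}\sim\chi\Gamma\eta^{q-1}s^\nu .
\end{align*}
The last line uses $a^{q-1}=\eta^{q-1}s^{\nu-\mu}$.

Let $p=p_0-(\theta\Delta,0)$, so that $D_p(\xi,y,y')=D_{p_0}(\xi+\theta\Delta,y,y')$. The linear part of $D_{p_0}$ at this argument is
\[
\chi\Delta\bigl(j-\theta-u/\Gamma+(1+o(1))s^\mu Z_2+(1+o(1))s^\nu Z_3\bigr).
\]
We have $a,b\ge\gamma\gg\sqrt\rho$, so the second derivatives of both norms are at most $\poly(1/\gamma)$ in the region considered. The Taylor remainder is thus at most $\poly(1/\gamma)\sqrt\rho\cdot\Delta(1+|\mathbf x|)$, which is of the required order. The function $\|p-f\|+\|p+f\|$ has zero gradient at $f=0$, and its remainder obeys the same bound.
\end{proof}

Apply Lemma~\ref{lem:cluster} to the forms $(u,Y)\mapsto H_f(u,-\eta^{q-1}Y)$ and $(u,Z_2)\mapsto H_t(u,Z_2)$, with $P=\poly(1/\eta)$. Scale the two resulting four-point sets by $\delta/\tau$, and give each point weight $1/4$. Call them the \emph{$f$-cluster} and the \emph{$t$-cluster}. Their radii are $o(1)\Delta$. The instance consists of the following $\Theta(n_0)$ clients.
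\begin{enumerate}
\item The \emph{frame}: $(-\rho,0)$ with weight $2W$, and $(\rho,0)$ and $(1+\rho,0)$ with weight $W$ each.
\item For each $j\in J$, an $f$-cluster centered at $(\xi_j,0)$ and a $t$-cluster centered at $(1+\xi_j,0)$.
\item For each midpoint $m$ of two consecutive numbers $\xi_j$ with $j\in J$, a \emph{separator} of weight $2$ at $(\frac{1+\kappa}2+m,0)$.
\item For each $0\le i\le n_0$ with $c_i>0$, a client of weight $c_i\tau/\Gamma$ at $(-i\Delta,0)$.
\item For each hinge, the point $p$ of Lemma~\ref{lem:hinge} and the point $-p$, both with weight $c\tau/(\chi\Gamma)$.
\end{enumerate}
The clients outside the frame have total weight $W'\le\poly(1/\gamma)$, so $2W'\le W\rho\le W\gamma$. Let $\bar\Phi(\xi,y,y')$ be their cost in the straightened placement, plus the constant $W(\kappa+4\rho)$.

\subsection{Analysis of the construction}

\begin{lemma}\label{lem:frame}
Let $f=(\xi,y)$ and $t=(1+\xi-\zeta,y')$ be a placement of length at most $1$ that costs no more than the placement $((0,0),(1,0))$. Then $|\xi|,|y|,|y'|\le\sqrt\rho$ and $\Phi(f,t)\ge\bar\Phi(\xi,y,y')$.
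\end{lemma}

\begin{proof}
The length $\ell'$ of the placement satisfies $1-\zeta\le\ell'\le1$, so $\zeta\ge0$. Let $d_1,d_2,d_3$ be the travel times of the frame clients, in the order listed. In the placement $((0,0),(1,0))$ the frame costs $W(\kappa+4\rho)$, and the other clients cost at most $2W'\le W\rho$. Hence
\[
2d_1+d_2+d_3\le\kappa+5\rho .
\]
No route has horizontal speed greater than $1/\kappa$, so $d_1+d_3\ge\kappa$. Thus $d_1\le5\rho$ and $f=O(\rho)$. Walking would take the third client time $1-O(\rho)>\kappa+5\rho$, so it rides. Therefore
\[
d_3\ge(\rho-\xi+\zeta)+\kappa(1-\zeta)=\kappa+\rho-\xi+\gamma\zeta .
\]
It follows that $\zeta=O(\rho/\gamma)$, and that $\|(1+\rho,0)-t\|=d_3-\kappa\ell'=O(\rho/\gamma)$. This proves the first claim.

The first two frame clients must now walk, so $2d_1+d_2\ge2(\xi+\rho)+(\rho-\xi)$. The frame thus costs at least $W(\kappa+4\rho)+W\gamma\zeta$. Moving $t$ to $(1+\xi,y')$ and setting the riding time to $\kappa$ changes every other travel time by at most $2\zeta$. Since $W\gamma\ge2W'$, the second claim follows.
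\end{proof}

In a straightened placement the $t$-clusters ride, because $\sqrt\rho\ll\gamma$. The $f$-clusters, the clients of group 4 and the points $-p$ walk. The two clusters of index $j$ therefore cost a constant plus $\delta\tau\Upsilon(\mathbf x)$, where
\[
\Upsilon(\mathbf x)=\tau^{-2}\bigl(U_f(\tau u,-\tau\eta^{1-q}Z_3)+U_t(\tau u,\tau Z_2)-U_f(0)-U_t(0)\bigr)
\]
and $U_f,U_t$ are the functions of Lemma~\ref{lem:cluster}. The function $\Upsilon$ is convex and $\Upsilon(0)=0$. Let $R_0$ be a large constant power of $n_0$, chosen before $\eta$. By Lemma~\ref{lem:cluster},
\begin{equation}\label{eq:ups}
\Upsilon(\mathbf x)=H(\mathbf x)+o(1)\qquad\text{for }|\mathbf x|\le R_0 .
\end{equation}

\begin{lemma}\label{lem:main}
Let $F(j,\mathbf x)=\Upsilon(\mathbf x)-Q(Z_2,Z_3)+g(Z)$. There is a number $\Theta$ with the following properties.
\begin{itemize}
\item[$(a)$] For every straightened placement, in local coordinates at the $j\in J$ for which $\xi_j$ is nearest to $\xi$,
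\[
\bar\Phi\ge\Theta+\delta\tau\bigl(F(j,\mathbf x)-o(1)(1+|\mathbf x|)\bigr).
\]
\item[$(b)$] For every $j\in J$ and $|\mathbf x|\le R_0$, the placement of length $1$ with $f=(\xi,y)$, $y_t=y'$ and $x_t>\xi$ has cost $\Theta+\delta\tau(F(j,\mathbf x)+o(1))$.
\end{itemize}
\end{lemma}

\begin{proof}
A client of group 4 costs $\delta\tau c_i(|j-i|+O(\eta^{1-q}|\mathbf x|/\Gamma))$. The travel times of a pair $\pm p$ in group 5 add up to $\|p-f\|+\|p+f\|-D_p^+$. By Lemma~\ref{lem:hinge} and~\eqref{eq:g}, groups 4 and 5 together cost
\[
\text{const}+\delta\tau\bigl(g(Z)-Q(Z_2,Z_3)+o(1)(1+|\mathbf x|)\bigr).
\]
The clusters of index $j$ add a constant and $\delta\tau\Upsilon(\mathbf x)$.

For the remaining clients outside the frame, we bound each walk from below by its horizontal extent. By central symmetry, the two clusters of index $i\neq j$ cost at least $\kappa+2|\xi-\xi_i|$. The separator at midpoint $m$ costs at least $1+\kappa-2|\xi-m|$. Match each $\xi_i$, $i\ne j$, with its adjacent midpoint on the side of $\xi_j$. Since $\xi_j$ is nearest to $\xi$, this midpoint lies between $\xi$ and $\xi_i$. Hence
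\[
2\sum_{i\in J\setminus\{j\}}|\xi-\xi_i|-2\sum_m|\xi-m|=\max_{i\in J}\xi_i-\min_{i\in J}\xi_i ,
\]
which depends on neither $j$ nor $\xi$. Letting $\Theta$ be the sum of all the constants proves $(a)$.

For $(b)$, note that $|\xi-\xi_j|=o(1)\Delta$. The bounds just used, and the value $W(\kappa+4\rho)$ for the frame, would be exact if vertical displacements were ignored. The error in ignoring them is controlled by $\|(a,b)\|-|a|\le|b|^q/|a|^{q-1}$, and in every case $|b|\le\delta\poly(1/\tau)$.

For the clusters of index $i\ne j$ we have $|a|\ge\Delta/2$, so their total error is at most $\delta\tau\poly(1/\tau)\Gamma^{1-q}$. For the separators and the frame we have $|a|\ge\rho/2$, so their total error is at most $\delta\tau\poly(W)\Delta^{q-1}$. Finally, making the length exactly $1$ moves $t$ by at most $(y-y')^2$, which changes the cost by at most $\delta\tau\poly(W)\Delta$. All three errors are $\delta\tau\cdot o(1)$.
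\end{proof}

\begin{theorem}\label{thm:lower}
Fix a rational $q>1$ and $\eps>0$, and assume SETH. No algorithm computes, in time $n^{3-\eps}L^{O(1)}$, the optimal cost of every $L$-bit instance of the FHL-problem in the $L_q$ metric to within additive error $1$. Here the weights and the speed are part of the input. The same holds for the VL-FHL-problem with $K=0$ and finite $\ell$.
\end{theorem}

\begin{proof}
We may assume $\eps<1$. Given a $k$-CNF formula, apply Lemma~\ref{lem:sat} with $\eps'=\eps/3$ and build the instance above.

Suppose that the formula is satisfiable. Then $g$ has a zero $Z$ with $Z_1\in J$, and $Z=O(n_0)$ because $1,2\in\Sigma$. Choose $u$ to attain the minimum in~\eqref{eq:H}. Then $|\mathbf x|\le R_0$, and $F(Z_1,\mathbf x)=o(1)$ by~\eqref{eq:ups}. By Lemma~\ref{lem:main}$(b)$, some placement of length $1$ costs at most $\Theta+\delta\tau\cdot o(1)$.

Suppose that the formula is unsatisfiable. Apply Lemmas~\ref{lem:frame} and~\ref{lem:main}$(a)$ to an optimal placement of length at most $1$. If $|\mathbf x|\le R_0$, then~\eqref{eq:H} and~\eqref{eq:ups} give $F\ge g(Z)-o(1)\ge n_0^{-2}-o(1)$. If $|\mathbf x|>R_0$, then convexity gives
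\[
\Upsilon(\mathbf x)\ge\frac{|\mathbf x|}{R_0}\Bigl(\frac{R_0^2}{\poly(n_0)}-1\Bigr),
\]
whereas $|g-Q|\le\poly(n_0)(1+|\mathbf x|)$ by~\eqref{eq:g}. Neither polynomial depends on $R_0$, so for large $R_0$ we get $F\ge2+|\mathbf x|$. In both cases the cost is at least $\Theta+\delta\tau(n_0^{-2}-o(1))$.

In both problems, the two cases are thus separated by a gap of at least $\delta\tau/(2n_0^2)\ge1/\poly(n_0)$. We can locate $\Theta$ to within a small fraction of this gap by evaluating the placement of Lemma~\ref{lem:main}$(b)$ at $\mathbf x=0$.

Each coordinate and weight solves an algebraic problem of constant size, so it can be computed to $O(\log n_0)$ bits in polylogarithmic time. Travel times are $1$-Lipschitz in the client positions, and they are $O(1)$ at optimal placements. Rounding the coordinates, and rounding the weights up, to multiples of a sufficiently high power of $1/n_0$ therefore preserves half of the gap. Scaling lengths and weights then gives an $O(\log n_0)$-bit instance with a gap of at least $10$.

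An algorithm as in the statement would now decide the formula in time
\[
n_0^{3-\eps}N^{O(1)}\le2^{(1-\eps^2/9)N}N^{O(1)}.
\]
This holds for every $k$, contrary to SETH.
\end{proof}

\section{Concluding remarks}\label{sec:end}

When the length of the highway is bounded from above, the problem is near-quadratic in the Manhattan plane. Under SETH it needs essentially cubic time in every $L_q$ plane with rational $q>1$, however close $q$ is to $1$.

Some cases are not covered. Our lower bound uses unequal weights and speeds that tend to $1$, and we do not know whether the Euclidean problem remains cubic for unit weights or for a fixed speed such as $v=2$. We have not determined the exponent of the variable-length problem in the $L_q$ metrics. Finally, Lemma~\ref{lem:exchange} relies on convexity, so Theorem~\ref{thm:vl} applies neither to an exactly prescribed length nor to strictly concave construction costs.

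\end{document}
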